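# Decoding of Convex Classifications of the Integer Points of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**—The integer points of a polytope in $\mathbb R^n$, given by $m$ inequalities with integer coefficients of absolute value at most $\alpha$, are divided into $r$ categories. Each category contains all integer points of its convex hull. For fixed $n\ge2$, we give a polynomial algorithm that finds the categories with $O(r^{3n+3}m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ questions about the category of a point. The number $r$ need not be known, and dividing hyperplanes need not exist. For fixed $r\ge2$ and large $\alpha$, this matches the known worst-case lower bound for threshold functions. When every two categories are divided by a hyperplane, we also find the order of the worst-case number of rounds if $p$ questions may be asked at once, again for fixed $n,r\ge2$ and large $\alpha$.

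## 1. INTRODUCTION

In many recognition problems an object is described by $n$ integer features, and the admissible objects are the integer points of a polytope. An expert can name the category of any admissible object. One wants to recover the whole classification while consulting the expert as seldom as possible. It is usually assumed that there are two categories and that a hyperplane divides them, so that the classification is a threshold function. Here we allow any number of categories. We assume only that an object which is a convex combination of objects of one category belongs to that category too.

Let the polytope be given by $m$ inequalities with integer coefficients of absolute value at most $\alpha$. Throughout, $n\ge2$ is fixed and logarithms are binary. Shevchenko and Zolotykh [1] showed that a threshold function can be decoded in polynomial time with

$$O(m^{\lfloor n/2\rfloor}\log^{n}\alpha)$$

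questions, asked in $O(\log\alpha)$ rounds. They later proved that $\Omega(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ questions may be necessary [2]. More is known for the cube $\{0,\dots,k-1\}^n$. There the teaching dimension of threshold functions is $\Theta(\log^{n-2}k)$ [3]. For $n\ge3$, a general theorem of Hegedüs [4] then gives decoding with $O(\log^{n-1}k/\log\log k)$ questions; see [5].

Wider classes have also been considered. Zolotykh [6] studied two-valued functions close to threshold ones, whose sets of zeros and ones are both described by linear inequalities. Goldberg and Marmolejo-Cossío [7] learn a convex partition of a real simplex approximately, by questions at arbitrary real points. Bressan et al. [8] learn pairwise linearly separable partitions of grid points exactly, but with a stronger oracle that searches a given set for a point of a given category.

We extend the theorem of [1] in two directions. First, any classification into $r$ convex categories can be decoded in polynomial time with

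$$O(r^{3n+3}m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$$

questions (Theorem 1). Thus, for fixed $r$, the lower bound of [2] is attained even when there are more than two categories and their convex hulls intersect. With three or more categories the exponent $n-1$ is exact already on the cube (Theorem 3). We do not claim that the exponent of $r$ is optimal.

Second, let $r$ be fixed and let every two categories be divided by a hyperplane, as they are for a threshold function. If $p$ questions may be asked at once, then

$$O\left(\frac{m^{\lfloor n/2\rfloor}\log^{n-1}\alpha}{p}+\frac{\log\alpha}{\log(p+1)}+1\right) \tag{1}$$

rounds suffice. For large $\alpha$ and every $p$, this order is optimal in the worst case (Theorems 2 and 3).

The volume of the set of dividing functionals is used to measure progress as in [1, 9]. Vertices are counted by the reflection argument of Shevchenko [10] and of Hayes and Larman [11]. The sets in Lemma 4 are weighted analogues of the coresets of [12], and our norms come from the classical choice of a basis of maximal determinant. Two further observations give the results. A hypothesis can be tested to relative accuracy $2^{-s}$ at a cost linear in $s$. Also, when no dividing functional is left, the growing intersection of two convex hulls can serve as the measure of progress.

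## 2. DEFINITIONS AND NOTATION

For a polytope $Q\subset\mathbb R^n$, put $M(Q)=Q\cap\mathbb Z^n$, and let $N(Q)$ be the vertex set of $\operatorname{conv}M(Q)$. The polytope $P$ is given by $m$ inequalities whose coefficients and right-hand sides are integers of absolute value at most $\alpha$, where $\alpha\ge2$ is an integer. Put

$$L=\log\alpha,\qquad d=n+1,\qquad \hat x=(1,x)\in\mathbb R^d\quad(x\in\mathbb R^n).$$

By Cramer's rule, $P\subset[-\gamma,\gamma]^n$ with $\gamma=n!\,\alpha^n$.

A *classification* is a map $f$ from $M(P)$ to a set of labels. Its *categories* are the nonempty sets $M_i=f^{-1}(i)$, and $r$ denotes their number. We call $f$ *convex* if $M_i=\mathbb Z^n\cap\operatorname{conv}M_i$ for all $i$, and *separable* if the sets $\operatorname{conv}M_i$ are pairwise disjoint. Threshold functions are the separable classifications with labels 0 and 1.

A separable classification is convex, but not conversely. For example, for even $k\ge4$, the two diagonals of $\{0,\dots,k-1\}^2$ and the four triangles between them form a convex classification that is not separable.

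An *oracle* returns $f(x)$ for any $x\in M(P)$. To *decode* a convex classification is to find the vertices of every $\operatorname{conv}M_i$, given $P$ and the oracle. If $f$ is separable, dividing hyperplanes are then found by linear programming. All algorithms are deterministic. We write $\kappa(A)$ for the number of questions asked by an algorithm $A$ and $\rho(A)$ for its running time. A *round* is a set of questions that are all chosen before any of them is answered.

The *width* of $Q$ in a direction $c\in\mathbb Z^n\setminus\{0\}$ is $\max_{x,x'\in Q}c\cdot(x-x')$. Its minimum over $c$ is the *lattice width* of $Q$. The empty set has width zero.

Unless stated otherwise, constants in $O$ and $\Omega$ depend only on $n$. A rational number, vector or inequality is *short* if its binary length is $O(L)$. A polytope with short inequalities has short vertices, and conversely. A *short norm* on $\mathbb R^d$ is a norm

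$$\|y\|=\max_{1\le\mu\le d}|v_\mu\cdot y| \tag{2}$$

with short, linearly independent $v_1,\dots,v_d$. For such a norm, $2^{-O(L)}\le\|\hat x\|\le2^{O(L)}$ on $P$.

## 3. AUXILIARY RESULTS

We begin with three known facts.

**Lemma 1.** Let $n$ be fixed.

(a) (Flatness theorem; see [13].) There is a constant $\omega\ge1$ such that every rational polytope without integer points has lattice width at most $\omega$.

(b) Integer linear programs can be solved in polynomial time [14]. For a rational polytope $Q$, the set $N(Q)$ can be listed in polynomial time [15].

(c) ([16]; see also [1, 17].) A rational polytope given by $l$ inequalities is a union of $O(l^{\lfloor n/2\rfloor})$ simplexes spanned by its vertices. They can be found in polynomial time.

The lattice width of a rational polytope is found by solving $n$ integer programs, so it is also computable in polynomial time.

Put $\beta=d!\,\gamma^d$, $\eta=1/(n\beta)$ and $E=[-\eta,\eta]^n$.

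**Lemma 2.** Let $X,X'$ be nonempty sets of integer points of $[-\gamma,\gamma]^n$.

(a) If their convex hulls are disjoint, there is a short vector $b\in[-\beta,\beta]^d$ with $b\cdot\hat x\ge1$ on $X$ and $b\cdot\hat x\le-1$ on $X'$. Moreover, the polytope

$$W(X,X')=\{b\in[-1,1]^d:\ b\cdot\hat x\ge0\ (x\in X),\quad b\cdot\hat x\le0\ (x\in X')\}$$

has volume at least $2^{-O(L)}$.

(b) Every integer point of $\operatorname{conv}X+E$ belongs to $\operatorname{conv}X$.

*Proof.* (a) The system for $b$ is feasible. Hence it has a solution whose nonzero coordinates are quotients of minors of its augmented matrix. These minors are integers of absolute value at most $\beta$. If $b'$ differs from $b$ by at most $1/(d\gamma)$ in each coordinate, then $b'/(\beta+1)\in W(X,X')$. This gives the volume bound.

(b) Let $x$ be an integer point with $x-u\in E$ for some $u\in\operatorname{conv}X$. Since $\eta<1$, we have $x\in[-\gamma,\gamma]^n$. If $x\notin\operatorname{conv}X$, then (a) with $X'=\{x\}$ gives $2\le b\cdot(\hat u-\hat x)\le n\beta\eta=1$, a contradiction. ∎

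**Lemma 3.** Let a polytope $R\subset P$ be given by $O(1)$ short inequalities and have lattice width at most $w$, where $w\ge2$. Then

$$|N(R)|=O(L^{n-2}\log w).$$

In particular, taking $w=2\gamma$, we always have $|N(R)|=O(L^{n-1})$.

*Proof.* If $R'\subset R$, then $N(R)\cap R'\subset N(R')$. By Lemma 1(c), it is therefore enough to consider a simplex $S\subset R$ with short vertices. Let its dimension be $e\ge1$, and let $\xi_0,\dots,\xi_e$ be its barycentric coordinates. At an integer point of $S$, each $\xi_\mu$ is either zero or between $2^{-O(L)}$ and 1. So its *order* $\lfloor\log\xi_\mu\rfloor$, taken as $-\infty$ at zero, has $O(L)$ possible values.

A point of $N(S)$ is determined by the orders of all its coordinates except any one. Indeed, suppose that distinct $x,x'\in N(S)$ have equal orders for all $\mu\ne\nu$, and that $\xi_\nu(x')\le\xi_\nu(x)$. Then $\xi_\mu(x')\le2\xi_\mu(x)$ for every $\mu$, so $2x-x'\in M(S)$. Thus $x$ is the midpoint of two other points of $M(S)$, which is impossible.

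The largest coordinate is at least $1/(e+1)$ and has $O(1)$ possible orders. Omitting one of the other coordinates, we get $|N(S)|=O(L^{e-1})$. This proves the bound $O(L^{n-2})$ for every polytope of dimension less than $n$ given by $O(1)$ short inequalities.

Now let $e=n$. If the second largest coordinate is at least $1/w$, it has $O(\log w)$ possible orders. Omitting a third coordinate, we see that $N(S)$ has $O(L^{n-2}\log w)$ such points.

For the remaining points, take a direction $c$ realizing the lattice width of $S$. It is short, since this width is at most $2\gamma$ and $S$ contains a ball of radius $2^{-O(L)}$. Let $a$ be the vertex of $S$ corresponding to the largest coordinate of $x$. The other $n$ coordinates are less than $1/w$, so $|c\cdot(x-a)|<n$. Hence the remaining points lie in $O(1)$ sections of $S$ by short hyperplanes $c\cdot x=t$, $t\in\mathbb Z$. Each section contributes $O(L^{n-2})$ points. ∎

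The next lemma supplies the test points.

**Lemma 4.** Let $S\subset P$ be a simplex with short vertices, $\|\cdot\|$ a short norm, and $s\ge1$ an integer. In time polynomial in $L$ and $s$ one can find a set $Y\subset M(S)$ of $O(sL^{n-2})$ points with the following property. For every $x\in M(S)$ there is $u\in\operatorname{conv}Y$ such that

$$\|\hat x-\hat u\|\le2^{-s}\|\hat x\|.$$

*Proof.* Cover $S$ by the $2d$ polytopes on which $\|\hat x\|$ equals one of the affine functions $\pm v_\mu\cdot\hat x$. It suffices to treat one such polytope $R$, on which $\|\hat x\|=\ell(x)$, say.

Call a polytope *wide* if its lattice width exceeds $2^{s+2}\omega$. If $R$ is not wide, take $Y=N(R)$ and apply Lemma 3. Otherwise put $R_t=\{x\in R:\ell(x)\le t\}$, and let $t$ be the least number of the form $2^j$, $j\in\mathbb Z$, for which $R_t$ is wide. The bounds on $\ell$ show that $t$ exists and that $|j|=O(L)$. Include $N(R_{t/2})$ in $Y$. This takes $O(sL^{n-2})$ points, and for $x\in M(R_{t/2})$ we may use $u=x$.

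The polytope $R'=\{x\in R:\ell(x)\ge t/2\}$ has $O(1)$ vertices. For each vertex $a$, the polytope $R_{2\ell(a)}$ contains $R_t$ and is therefore wide. So

$$a+2^{-s-2}(R_{2\ell(a)}-a)\subset R$$

has lattice width greater than $\omega$ and contains an integer point $y_a$. Include $y_a$ in $Y$. By the triangle inequality,

$$\|\hat y_a-\hat a\|\le2^{-s-2}\cdot3\ell(a)\le2^{-s}\ell(a).$$

Write a point $x\in R'$ as a convex combination $\sum\lambda_aa$, and put $u=\sum\lambda_ay_a$. Then

$$\|\hat x-\hat u\|\le2^{-s}\sum\lambda_a\ell(a)=2^{-s}\|\hat x\|.$$

All these constructions take polynomial time by Lemma 1(b). ∎

**Lemma 5.** Let a norm (2) and an integer $h\ge1$ be given. Suppose that each of the affine functions

$$v_\mu\cdot\hat x-t2^{-h}\,v_\nu\cdot\hat x\qquad(1\le\mu,\nu\le d,\quad t\in\mathbb Z,\quad |t|\le2^h) \tag{3}$$

has the same sign ($+$, $-$ or 0) at $x$ and at $x'$. Then $\|\hat x-\lambda\hat x'\|\le2^{-h}\|\hat x\|$ for some $\lambda>0$.

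*Proof.* Choose $\nu$ with $|v_\nu\cdot\hat x|=\|\hat x\|$. The functions with $t=0$ show that $\lambda=(v_\nu\cdot\hat x)/(v_\nu\cdot\hat x')$ is defined and positive. The ratio $(v_\mu\cdot\hat x)/(v_\nu\cdot\hat x)$ lies in $[-1,1]$. This ratio and the corresponding one for $x'$ compare in the same way with every multiple of $2^{-h}$ in $[-1,1]$, so they differ by at most $2^{-h}$. Multiplying by $|v_\nu\cdot\hat x|$ gives $|v_\mu\cdot(\hat x-\lambda\hat x')|\le2^{-h}\|\hat x\|$ for each $\mu$. ∎

From now on $f$ is convex. Let $X_i$ be the set of points at which the oracle has so far answered $i$. A pair of labels $i\ne j$ that have both been met is *separated* if $\operatorname{conv}X_i\cap\operatorname{conv}X_j=\emptyset$, and *crossed* otherwise. The type of a pair changes at most once. To each pair we attach a norm $\|\cdot\|_{ij}$ and a potential $\varphi_{ij}$.

*Separated pair.* Put $W=W(X_i,X_j)$. Choose vertices $v_1,\dots,v_d$ of $W$ with the largest $|\det(v_1,\dots,v_d)|$, define the norm by (2), and put $\varphi_{ij}=-\log\operatorname{vol}W$. By Cramer's rule, the coordinates of any $b\in W$ in this basis lie in $[-1,1]$. Hence

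$$|b\cdot y|\le d\,\|y\|_{ij}\qquad(b\in W,\ y\in\mathbb R^d). \tag{4}$$

Interchanging $i$ and $j$ replaces $W$ by $-W$, so the same norm and potential serve for both orders.

*Crossed pair.* Put

$$K=(\operatorname{conv}X_i+E)\cap(\operatorname{conv}X_j+E).$$

This polytope contains a translate of $E$. It has no integer points, since by Lemma 2(b) such a point would have both labels. Let $\Delta$ be the maximum of $|\det(\hat z_1,\dots,\hat z_d)|$ over $z_1,\dots,z_d\in K$, and choose vertices $z_\mu$ of $K$ that attain it. Let $\|y\|_{ij}$ be the largest absolute value of a coordinate of $y$ in the basis $\hat z_1,\dots,\hat z_d$, and put $\varphi_{ij}=\log\Delta$.

Both $W$ and $K$ have short vertices, however many points have been asked. So both norms are short. In both cases $|\varphi_{ij}|=O(L)$: for $W$ by Lemma 2(a), and for $K$ because $(2\eta)^n\le\Delta\le d!(\gamma+1)^n$. As answers accumulate, $W$ shrinks and $K$ grows. Thus $\varphi_{ij}$ does not decrease while the pair keeps its type.

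**Lemma 6.** Let $\|\cdot\|$ be the norm of the pair $i,j$ at some moment, and let $s\ge1$. Suppose that at a later moment the pair has the same type and

$$\|\hat x-\lambda\hat u\|\le2^{-s}\|\hat x\| \tag{5}$$

for some $x\in X_j$, $u\in\operatorname{conv}X_i$ and $\lambda>0$. If the pair is crossed, suppose also that $\|\hat x\|\ge2^s$. Then $\varphi_{ij}$ has increased by at least $s-2\log d$ between these moments.

*Proof.* Put $\varepsilon=2^{-s}$. Primes on $W$, $K$ and $\Delta$ refer to the later moment.

a) Let the pair be separated. For $b\in W'\subset W$ we have $b\cdot\hat u\ge0$. So (4) and (5) give

$$0\ge b\cdot\hat x\ge b\cdot(\hat x-\lambda\hat u)\ge-d\varepsilon\|\hat x\|.$$

Since $W$ contains $0,v_1,\dots,v_d$, the values of $b\cdot\hat x$ on $W$ fill an interval of length at least $\|\hat x\|$. Let $\sigma$ be the largest $(d-1)$-dimensional volume of a section of $W$ orthogonal to $\hat x$. The polytope $W$ contains the two pyramids over this section with apexes where $b\cdot\hat x$ is extreme. Writing $|\hat x|$ for the Euclidean length, we obtain

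$$\operatorname{vol}W\ge\frac{\sigma\|\hat x\|}{d\,|\hat x|},\qquad \operatorname{vol}W'\le\frac{\sigma d\varepsilon\|\hat x\|}{|\hat x|}.$$

Thus $\operatorname{vol}W'\le d^2\varepsilon\operatorname{vol}W$.

b) Let the pair be crossed. Put $\theta=\varepsilon\|\hat x\|$ and $\zeta=\hat z_1+\dots+\hat z_d$, and consider

$$\hat x+\theta\zeta=\lambda\hat u+\bigl(\theta\zeta+\hat x-\lambda\hat u\bigr).$$

The left side is a nonnegative combination of $\hat x,\hat z_1,\dots,\hat z_d$. By (5), the vector in parentheses has nonnegative coordinates in the basis $\hat z_\mu$. So the right side is a nonnegative combination of $\hat u,\hat z_1,\dots,\hat z_d$. Define $z$ by $\hat z=(\hat x+\theta\zeta)/(1+d\theta)$. Then

$$z\in\operatorname{conv}(K\cup\{x\})\cap\operatorname{conv}(K\cup\{u\})\subset K'.$$

Since $\|\zeta\|=1$ and $\theta\ge1$,

$$\|\hat z\|\ge\frac{(1-\varepsilon)\|\hat x\|}{(d+1)\theta}\ge\frac1{2(d+1)\varepsilon}\ge\frac1{d^2\varepsilon}.$$

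Replacing a suitable $\hat z_\mu$ by $\hat z$ multiplies the absolute value of the determinant by $\|\hat z\|$. Hence $\Delta'\ge\Delta/(d^2\varepsilon)$. ∎

For a crossed pair, Lemma 6 says nothing about points of small norm. These points lie in a narrow region. Put

$$B_{ij}(\tau)=\{x\in\mathbb R^n:\|\hat x\|_{ij}\le\tau\},$$

and call $c\in\mathbb Z^n\setminus\{0\}$ *flat* if the width of $K$ in the direction $c$ is at most $\omega$.

**Lemma 7.** A crossed pair has a flat direction. Every flat direction $c$ is short and satisfies

$$|c\cdot(x-z)|\le(n\tau+1)\omega\qquad(x\in B_{ij}(\tau),\ z\in K). \tag{6}$$

*Proof.* A flat direction exists by Lemma 1(a). It is short because $K$ contains a translate of $E$. For $x\in B_{ij}(\tau)$, write $\hat x=\sum\xi_\mu\hat z_\mu$. Then $|\xi_\mu|\le\tau$ and $\sum\xi_\mu=1$, so

$$x-z=(z_1-z)+\sum_{\mu=2}^d\xi_\mu(z_\mu-z_1).$$

This gives (6). ∎

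## 4. THE ALGORITHM

The algorithm $A_1$ works in stages. At each stage it cuts $P$ into cells that are small in all the current norms and guesses that $f$ is constant on each cell. It then tests the guess with increasing accuracy. A mistake that escapes a test of accuracy $2^{-s}$ raises some potential by about $s$, and this pays for the test. The narrow regions of Lemma 7 are decoded in lower dimension.

The algorithm stops only when the sets $\operatorname{conv}X_i$ cover $M(P)$. By convexity of $f$, we then have $\operatorname{conv}X_i=\operatorname{conv}M_i$ for all $i$, and $f$ is decoded.

We use induction on the dimension. In dimension 0 one question suffices. In dimension 1 the categories are intervals, and their endpoints are found by bisection with $O(rL)$ questions. Consider an $e$-dimensional affine subspace given by short equations. Its integer points, if there are any, are parametrized as $x_0+Uy$, $y\in\mathbb Z^e$, with short integer $x_0$ and $U$ found from the Hermite normal form. The restriction of $f$ thus becomes a convex classification on a polytope in $\mathbb R^e$ with $m$ short inequalities, and for $e<n$ it can be decoded recursively.

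Put $h=\lceil4\log d\rceil$. If $M(P)$ is empty, stop. Otherwise ask one point of $M(P)$ and repeat the following stage.

**Step 1.** Let $I$ be the set of labels met so far. Compute the type and the norm of every pair in $I$. These data are not updated during the stage.

**Step 2.** For each crossed pair, decode $f$ recursively on affine subspaces that cover the integer points of $B_{ij}(2^h)$, chosen as follows.

- If there are two linearly independent flat directions $c,c'$, use the subspaces $\{c\cdot x=t,\ c'\cdot x=t'\}$, $t,t'\in\mathbb Z$, that meet $B_{ij}(2^h)$.
- Otherwise let $c$ be the primitive flat direction, which is unique up to sign. Use the hyperplanes $\{c\cdot x=t\}$, $t\in\mathbb Z$, that meet $B_{ij}(2^h)$, skipping those decoded at earlier stages.

**Step 3.** Take the functions (3) for all the norms. For the norms of crossed pairs, written in the form (2), add the functions $v_\mu\cdot\hat x\pm2^h$. A *cell* is a maximal set on which all these functions have constant signs. There are $O(r^22^h)$ functions and hence $O((r^22^h)^n)$ cells.

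Discard the cells that miss $M(P)$, and those contained in $B_{ij}(2^h)$ for a crossed pair. The remaining cells are disjoint from all these sets $B_{ij}(2^h)$. On integer points, a strict inequality with integer coefficients is equivalent to a nonstrict one. So the part of $M(P)$ in a remaining cell is $M(Q)$ for a polytope $Q\subset P$ with $m+O(r^22^h)$ short inequalities.

For each $Q$, ask one point $x_Q\in M(Q)$ and put $g(Q)=f(x_Q)$. If a label outside $I$ has been met, end the stage.

**Step 4.** Cover each $Q$ by simplexes as in Lemma 1(c). For $s=2h,4h,8h,\dots$ perform the following test. For every $Q$, with $i=g(Q)$, and every simplex $S$ of its cover, ask these points:

- if $s\le L$, then for each $j\in I\setminus\{i\}$, the set $Y$ given by Lemma 4 for $S$, $\|\cdot\|_{ij}$ and $s$, together with $N(S\cap B_{ij}(2^s))$ when the pair $i,j$ is crossed;
- if $s>L$, the set $N(S)$.

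A point $x$ asked for $Q$ is a *mistake* if $f(x)\ne g(Q)$. If the test reveals a mistake, end the stage. If $s>L$ and there is no mistake, stop the algorithm.

When the algorithm stops, $M(S)\subset\operatorname{conv}X_{g(Q)}$ for every simplex $S$ of every $Q$. The other points of $M(P)$ were covered at Step 2. So the result is correct.

Define the *depth* of a stage as $\delta=s/2$, where $s$ is the last value used at Step 4. If Step 4 is not reached, put $\delta=h$. Then $h\le\delta\le\max(h,L)$.

**Lemma 8.** The sum of the depths of all stages is $O(r^2(L+h))$. In particular, the algorithm stops.

*Proof.* Call a stage exceptional if during it the algorithm stops, a new label is met, or a pair changes its type. There are $O(r^2)$ such stages, and their depths sum to $O(r^2(L+h))$.

Any other stage ends with a mistake $x\in M(S)$, where $S\subset Q$, $g(Q)=i$, $f(x)=j$ and $i,j\in I$. We check that Lemma 6 applies with $s=\delta$ between the beginning and the end of the stage.

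If $\delta=h$, then Lemma 5 gives (5) with $u=x_Q$. For a crossed pair, $x\notin B_{ij}(2^h)$ by Step 3.

If $\delta>h$, then the test with $s=\delta\le L$ revealed no mistake. So the corresponding set $Y$ lies in $X_i$, and Lemma 4 gives (5) with $\lambda=1$. For a crossed pair we also have $N(S\cap B_{ij}(2^\delta))\subset X_i$. All integer points of $S\cap B_{ij}(2^\delta)$ therefore have label $i$, and $x\notin B_{ij}(2^\delta)$.

In both cases $\varphi_{ij}$ increases by at least $\delta-2\log d\ge\delta/2$. There are fewer than $r^2$ pairs. For each of the two types of a pair, its potential is nondecreasing and stays in an interval of length $O(L)$. So the depths of the nonexceptional stages sum to $O(r^2L)$. ∎

We now count the questions. Let $T$ bound the number of simplexes at Step 4. By (6), the lattice width of $S\cap B_{ij}(2^s)$ is $O(2^s)$. Lemmas 3 and 4 then show that the test with parameter $s$ has $O(TrsL^{n-2})$ questions. This also holds for $s>L$. The values of $s$ double, so Step 4 of a stage of depth $\delta$ has $O(Tr\delta L^{n-2})$ questions. As $h=O(L)$, Lemma 8 bounds the total over all stages by

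$$O(Tr^3L^{n-1}). \tag{7}$$

Since $h$ is constant, we may take

$$T=O\bigl(r^{2n}(m+r^2)^{\lfloor n/2\rfloor}\bigr)=O\bigl(r^{3n}m^{\lfloor n/2\rfloor}\bigr).$$

There are $O(r^2L)$ stages, so Step 3 takes $O(r^{2n+2}L)$ questions altogether.

It remains to consider Step 2. By (6), a pair gives $O(1)$ subspaces at each stage. So there are $O(r^4L)$ recursive calls in dimension $n-2$.

Suppose that at some stage all flat directions of a pair are parallel to a primitive vector $c$, and fix a point $z$ of its polytope $K$. Since $K$ only grows, it continues to contain $z$ and acquires no new flat directions. By Lemma 7, the direction $c$ remains flat. By (6), all hyperplanes ever used for this pair have the form $c\cdot x=t$ with $|t-c\cdot z|\le(n2^h+1)\omega$. There are $O(1)$ of them, and each is decoded once. Hence the whole run makes only $O(r^2)$ calls in dimension $n-1$.

By induction, including the cases $e=0$ and $e=1$, a call in dimension $e<n$ takes $O(r^{3e+3}m^{\lfloor e/2\rfloor}L^e)$ questions. So Step 2 takes

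$$O\bigl(m^{\lfloor n/2\rfloor}(r^4L\cdot r^{3n-3}L^{n-2}+r^2\cdot r^{3n}L^{n-1})\bigr)=O\bigl(r^{3n+2}m^{\lfloor n/2\rfloor}L^{n-1}\bigr)$$

questions altogether.

Finally, consider the running time. The polytopes $W$ and $K$ have fixed dimension and are built from polynomially many short points. Their vertices and the maximal determinants can be found by enumeration. Flat directions are found by integer programming: independence of $c'$ from a given $c$ means that some $2\times2$ minor, which is linear in $c'$, is at least 1 or at most $-1$. The cells are built by adding the functions one at a time and deleting the parts that miss $M(P)$. The other computations are polynomial by Lemmas 1 and 4, and the recursion has depth at most $n$. We arrive at the main result.

**Theorem 1.** For fixed $n\ge2$, the algorithm $A_1$ decodes every convex classification of $M(P)$ without knowing the number $r$ of its categories. The time $\rho(A_1)$ is polynomial in $m$, $r$ and $\log\alpha$, and

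$$\kappa(A_1)=O\bigl(r^{3n+3}m^{\lfloor n/2\rfloor}\log^{n-1}\alpha\bigr).$$

## 5. THE NUMBER OF ROUNDS

In this section $f$ is separable. No pair is then crossed, and Step 2 is empty. A larger $h$ reduces the number of stages but increases the number of cells. We avoid testing the cells separately by merging them first.

Let $q$ be an integer with $1\le q\le L$. The algorithm $A_2$ is $A_1$ with $h=q+\lceil4\log d\rceil$ and with the following step inserted before Step 4.

**Step 3′.** Let $G_i$ be the union of the sets $M(Q)$ with $g(Q)=i$, omitting the empty unions. These sets partition $M(P)$. Compute their convex hulls from the sets $N(Q)$.

If $\operatorname{conv}G_i$ and $\operatorname{conv}G_j$ intersect for some $i\ne j$, use Carathéodory's theorem to choose at most $d$ points of $G_i$ and at most $d$ points of $G_j$ whose hulls intersect. Ask these points and end the stage.

Otherwise, use Lemma 2(a) to find short vectors $b_{ij}$ with $b_{ij}\cdot\hat x\ge1$ on $G_i$ and $b_{ij}\cdot\hat x\le-1$ on $G_j$. Replace the polytopes $Q$ by

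$$Q_i=\{x\in P:\ b_{ij}\cdot\hat x\ge1\text{ for all }j\ne i\},\qquad g(Q_i)=i,$$

so that $M(Q_i)=G_i$.

Lemma 8 remains true. Indeed, if a stage ends at Step 3′, then by separability one of the points asked there has a label different from that of its cell. Count it as a mistake; the depth of this stage is $h$. Every point of $G_i$ lies in an original cell whose chosen point has label $i$. So Lemma 5 applies as before in every nonexceptional stage of depth $h$. The argument for $\delta>h$ is unchanged. All the inequalities used are short, because $h=O(L)$.

Thus the depths sum to $O(r^2L)$, and there are $O(r^2L/q)$ stages. Steps 3 and 3′ take $O(r^{2n}2^{nq})$ questions per stage. For Step 4, the bound (7) now holds with $T=O(r(m+r)^{\lfloor n/2\rfloor})$.

Step 3, Step 3′ and each test of Step 4 take at most one round each. A stage of depth $\delta$ therefore has at most $2+\log(2\delta/h)=O(\delta/q)$ rounds. Summing over the stages gives the following result.

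**Theorem 2.** For fixed $n\ge2$ and any integer $q$ with $1\le q\le\log\alpha$, the algorithm $A_2$ decodes every separable classification of $M(P)$ with $r$ categories in $O(r^2q^{-1}\log\alpha)$ rounds. The time $\rho(A_2)$ is polynomial in $m$, $r$, $\log\alpha$ and $2^q$, and

$$\kappa(A_2)=O\bigl(r^4(m+r)^{\lfloor n/2\rfloor}\log^{n-1}\alpha+r^{2n+2}\,2^{nq}q^{-1}\log\alpha\bigr).$$

**Corollary.** Let $n\ge2$ and $r$ be fixed, and let $f$ be separable, for example a threshold function.

(a) For every integer $p\ge1$, one can decode $f$ with at most $p$ questions per round within the number of rounds (1).

(b) If $n\ge3$, one can decode $f$ in polynomial time with $O(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ questions in $O(1+\log\alpha/\log(m\log\alpha))$ rounds.

*Proof.* (a) Take $q=\min\{\lfloor L\rfloor,\max\{1,\lfloor n^{-1}\log p\rfloor\}\}$. Then $2^{nq}=O(p)$ and $L/q=O(1+L/\log(p+1))$. Splitting the rounds of $A_2$ into portions of at most $p$ questions adds at most $\kappa(A_2)/p$ rounds.

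(b) Choose $q$ by the same formula with $mL$ in place of $p$, and do not split the rounds. Then $2^{nq}L=O(mL^2)=O(m^{\lfloor n/2\rfloor}L^{n-1})$. ∎

## 6. LOWER BOUNDS

We use two known results. The first rests on Chirkov's lower bound for the number of vertices of an integer hull [18].

**Lemma 9.** Let $n\ge2$ be fixed.

(a) [2] For every $m>n$ and every $\alpha\ge\alpha_0(n,m)$, there is a polytope with parameters $m,\alpha$ on which decoding a threshold function requires $\Omega(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ questions in the worst case.

(b) (Veselov [19]; see [17, Theorem 6].) There are integers $0\le a_0,\dots,a_n\le\alpha$ such that the convex hull of $\{x\in\mathbb Z^n:x\ge0,\ \sum a_\mu x_\mu\le a_0\}$ has $\Omega(\log^{n-1}\alpha)$ vertices.

Suppose that at most $p$ questions are asked per round. Lemma 9(a) shows that the first term of (1) is necessary. For the second term, take the simplex $\{x\ge0,\ \sum x_\mu\le\alpha\}$, repeating an inequality if $m>n+1$. Consider the $\alpha$ threshold functions whose zeros are given by $x_1\le t$, where $t=0,\dots,\alpha-1$. On this family a round has at most $p+1$ outcomes. So at least $\log\alpha/\log(p+1)$ rounds are needed, and in any case at least one.

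Next consider the cube $\{0,\dots,k-1\}^n$. Take the inequality of Lemma 9(b) with $\alpha=k-1$, and let $f$ be the threshold function whose zeros are its solutions in the cube. Every vertex counted in the lemma has $x_\mu\le a_0$ if $a_\mu>0$, and $x_\mu=0$ otherwise. So it lies in the cube and is a vertex of $\operatorname{conv}M_0$. Giving this vertex alone a third label produces another separable classification. An algorithm that is correct for up to three categories must therefore ask all these vertices when it decodes $f$.

Together with Theorem 1 and the Corollary, these observations give the last result.

**Theorem 3.** Let $n\ge2$ and $r\ge2$ be fixed, and consider deterministic decoding of classifications with at most $r$ categories.

(a) Let $m>n$ and $\alpha\ge\alpha_0(n,m)$. In the worst case over polytopes with these parameters, the optimal number of questions for convex classifications is $\Theta(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$. For separable classifications and every $p\ge1$, the optimal number of rounds with at most $p$ questions each has the order (1).

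(b) If $r\ge3$, the optimal worst-case number of questions on the cube $\{0,\dots,k-1\}^n$ is $\Theta(\log^{n-1}k)$, both for convex and for separable classifications.
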